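\documentclass{amsart}
\title[Crossing-free hypergraphs of large uniformity]{An asymptotic Capoyleas--Pach theorem for hypergraphs of large uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
Let $f_{r,k}(n)$ be the largest number of $r$-subsets of $[n]$ no $k+1$ of which pairwise interlace. For $r=2$ this is the number of edges of a $k$-triangulation. Its conjectured value is $\binom nr-\binom{n-rk}r$, which is asymptotic to $rk\binom n{r-1}$, while the known general upper bound is $2(r-1)k\binom n{r-1}$.

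We prove that, for fixed $r$ and $k$ and $n\to\infty$,
\[
f_{r,k}(n)\le \bigl(r+12+\min\{8k,6\sqrt r\}+o(1)\bigr)\,k\binom n{r-1}.
\]
Hence the conjectured leading coefficient is correct up to a factor $1+O(r^{-1/2})$, uniformly in $k$. For hypergraphs whose edges have no two close vertices we obtain the sharp coefficient in every uniformity.

We also prove the exact formula, for all $k$ and $n\ge rk$, when interlacing is replaced by any member of an explicit family of at least $2^{\lfloor r/2\rfloor}$ patterns. For $r\ge3$ interlacing itself is not in this family, and its exact formula remains open.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A graph drawn on the vertices of a convex $n$-gon without crossings has at most $2n-3$ edges, and triangulations attain this number. If we only forbid $k+1$ mutually crossing edges, with $n\ge 2k+1$, the maximum becomes
\[
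k(2n-2k-1)=\binom n2-\binom{n-2k}2 .
\]
This is a theorem of Capoyleas and Pach \cite{CP}. All inclusion-maximal graphs, known as $k$-triangulations, have this size \cite{Naka,DKM}. The number has an algebraic explanation: $k$-triangulations are bases of Kalai's hyperconnectivity matroid \cite{Kalai} in dimension $2k$, as shown in \cite{CS}. Crespo Ruiz \cite{Crespo} derives this from a statement on bipartite graphs, by splitting each vertex in two and regarding the result as a subset of a Ferrers diagram.

Here we study the same count for hypergraphs. An \emph{edge} is an $r$-subset of $[n]$, written as an increasing vector $e=(e_1,\dots,e_r)$, and an \emph{$r$-graph} is a set of edges. Throughout, $r\ge2$ and $k\ge1$. We write $e\prec e'$, and say that $e$ and $e'$ \emph{interlace}, if
\[
e_1<e'_1<e_2<e'_2<\dots<e_r<e'_r .
\]
A \emph{$(k+1)$-crossing} consists of edges $e^0,\dots,e^k$ with $e^a\prec e^b$ for all $a<b$. An $r$-graph containing none is \emph{$(k+1)$-free}. This property depends only on the cyclic order of $[n]$. Let $f_{r,k}(n)$ be the largest size of a $(k+1)$-free $r$-graph on $[n]$.

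The \emph{gaps} of $e$ are the $r-1$ numbers $e_{i+1}-e_i$. In the last edge of a $(k+1)$-crossing, the first vertex and all the gaps exceed $k$. There are $\binom{n-rk}r$ such edges, and deleting them from the complete $r$-graph destroys every $(k+1)$-crossing. This construction is expected to be optimal.

\begin{conjecture}[Anastos, Jin, Kwan and Sudakov \cite{AJKS}]\label{conj}
For $n\ge rk$,
\[
f_{r,k}(n)=\binom nr-\binom{n-rk}r .
\]
In particular, $f_{r,k}(n)=(rk+o(1))\binom n{r-1}$ for fixed $r$ and $k$.
\end{conjecture}

Besides $r=2$, the conjecture is known for $k=1$. That case was proved by F\"uredi, Jiang, Kostochka, Mubayi and Verstra\"ete \cite{FJKMV}, and is closely related to triangulations of even-dimensional cyclic polytopes \cite{OT}. For general $r$ and $k$, the order of magnitude $n^{r-1}$ comes from the work of Klazar and Marcus \cite{KM}. The best upper bound we are aware of is
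\begin{equation}\label{eq:old}
f_{r,k}(n)\le 2(r-1)k\binom n{r-1},
\end{equation}
also from \cite{FJKMV}. Its leading coefficient is right for $r=2$, but the ratio to the conjectured one increases to $2$ as $r$ grows.

\subsection*{Summary of methods and results}

Our main result removes this factor of two.

\begin{theorem}\label{thm:main}
For all $r\ge2$ and $k\ge1$,
\[
\limsup_{n\to\infty}\ \frac{f_{r,k}(n)}{\binom n{r-1}}\ \le\ rk+12k+\min\{8k^2,\ 6k\sqrt r\}.
\]
\end{theorem}

So the leading coefficient is $(1+O(r^{-1/2}))\,rk$, with an absolute implied constant. For each fixed $k$, it differs from $rk$ by an amount bounded independently of $r$.

To prove this we sort edges by their smallest gap. Call an edge \emph{irrelevant} if some gap is at most $k$; such an edge lies in no $(k+1)$-crossing. Irrelevant edges contribute $(r-1)k$ to the leading coefficient, so the conjecture leaves only $k$ for all the others. The bound \eqref{eq:old} allows them $k$ for each of the $r-1$ positions of the smallest gap. What has to be shown is that these positions cannot all be used at once.

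When all gaps are large we get exactly the predicted value.

\begin{theorem}\label{thm:long}
For all $r$, $k$ and $\eps>0$ there is a $\Lambda$ such that, for $n$ sufficiently large, every $(k+1)$-free $r$-graph on $[n]$ with all gaps greater than $\Lambda$ has at most $(k+\eps)\binom n{r-1}$ edges.
\end{theorem}

The coefficient $k$ is best possible for every $r$, as the edges with $e_1\le k$ show. The error term in Theorem~\ref{thm:main} comes entirely from the remaining edges.

\begin{theorem}\label{thm:short}
Fix $r$, $k$, $\Lambda$ and $\eps>0$, and let $n$ be sufficiently large. If $F$ is a $(k+1)$-free $r$-graph on $[n]$ in which the smallest gap of every edge lies in $[k+1,\Lambda]$, then
\[
|F|\le\bigl(12k+\min\{8k^2,\ 6k\sqrt r\}+\eps\bigr)\binom n{r-1}.
\]
\end{theorem}

The difficulty here is that a gap of length close to $k$ leaves almost no choice for the vertices that the other $k$ edges of a crossing must have inside it. We therefore look for crossings whose short gaps occupy a small random set of positions. An entropy inequality shows that prescribing vertices at so few positions costs little. A recurrence argument then puts the vertices at all other positions in the right order. The input from the case $r=2$ is a local form of the Capoyleas--Pach bound (Lemma~\ref{lemma:local}).

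The conjecture in \cite{AJKS} covers more patterns than interlacing.

\begin{definition}
A \emph{pattern} is a vector $\sigma\in\{+1,-1\}^r$ with $\sigma_1=+1$. Edges $e^0,\dots,e^k$ form a \emph{$\sigma$-clique} if $e^a_i<e^b_{i+1}$ for all $a,b$ and all $i<r$, and if for each $i$ the sequence $\sigma_ie^0_i,\dots,\sigma_ie^k_i$ is strictly increasing.
\end{definition}

Crossings are the cliques of the constant pattern. The formula in Conjecture~\ref{conj} is conjectured for every $\sigma$. It is proved in \cite{AJKS} when $k=1$, and for every $k$ when the signs of $\sigma$ alternate. Cutting the hypergraph into bipartite graphs on Ferrers diagrams, as in \cite{Jonsson,Crespo}, we obtain many more cases.

\begin{theorem}\label{thm:exact}
Let $\sigma$ be a pattern with $|\sigma_i+\sigma_{i+1}+\dots+\sigma_j|\le2$ for all $i\le j$. For all $k\ge1$ and $n\ge rk$, the largest $r$-graph on $[n]$ with no $\sigma$-clique of $k+1$ edges has exactly $\binom nr-\binom{n-rk}r$ edges.
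\end{theorem}

The hypothesis holds whenever $\sigma_{2i+1}=-\sigma_{2i}$ for all $i$, hence for at least $2^{\lfloor r/2\rfloor}$ patterns. For $r=3$ it holds for every pattern except the constant one.

\begin{remark}
We do not prove Conjecture~\ref{conj}, nor its asymptotic form for any single pair with $r\ge3$ and $k\ge2$. Theorem~\ref{thm:main} improves on \eqref{eq:old} when $r\ge\min\{62,\,8k+15\}$, and it says nothing about small $n$.
\end{remark}

\subsection*{Structure of the paper}

Section~\ref{sec:ferrers} collects what we need from the case of graphs. Theorem~\ref{thm:long} is proved in Section~\ref{sec:long}. Section~\ref{sec:short} contains the proof of Theorem~\ref{thm:short} and the deduction of Theorem~\ref{thm:main}. Section~\ref{sec:exact}, which depends only on Section~\ref{sec:ferrers}, proves Theorem~\ref{thm:exact}.

\section{Multitriangulations and Ferrers diagrams}\label{sec:ferrers}

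All the diagrams we use have the form
\begin{equation}\label{eq:diagram}
S=\{(a,b)\in A\times B:\ b-a\ge c\},
\end{equation}
where $A$ and $B$ are finite intervals of integers and $c\in\Z$. After reversing $B$ this is an order ideal, that is, a Ferrers diagram. A \emph{$(k+1)$-crossing in $S$} is a sequence of cells $(a_0,b_0),\dots,(a_k,b_k)$, strictly increasing in both coordinates, with $(a_k,b_0)\in S$. For $A=B=[n]$ and $c=1$ we recover the crossings of a graph; this is the bipartization of \cite{Crespo}.

A \emph{square} of $S$ is a subset of $S$ of the form $[a,a+k]\times[b,b+k]$.

\begin{theorem}[Jonsson \cite{Jonsson}; see also {\cite[Section 4.1]{Crespo}}]\label{thm:jonsson}
If $T$ is a maximal subset of $S$ without $(k+1)$-crossings, then $|S\setminus T|$ equals the number of squares of $S$.
\end{theorem}

We also need a bound in which the size of the largest crossing may vary from place to place. It follows from the Robinson--Schensted--Knuth (RSK) correspondence by comparing growth rates.

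\begin{lemma}\label{lemma:local}
Let $G$ be a set of nonempty intervals of $[\Delta]$. For $z\in[\Delta]$, let $\omega(z)$ be the largest number of intervals of $G$ that contain $z$ and are pairwise incomparable under inclusion. Then
\[
|G|\le2\sum_{z\in[\Delta]}\omega(z).
\]
\end{lemma}

\begin{proof}
Identify the interval $[a,b]$ with the cell $(a,b)$ of $S=\{(a,b):1\le a\le b\le\Delta\}$. Order the values of $a$ increasingly and those of $b$ decreasingly. Consider the rectangles
\[
R_z=\{(a,b)\in S: a\le z\le b\},\qquad R'_z=\{(a,b)\in S: a\le z<b\}.
\]
We use two standard facts on growth diagrams \cite[Section 4]{Kratt}. First, a filling of $S$ with nonnegative integers is determined by the RSK shapes of its restrictions to these rectangles. Second, each of these shapes is a partition of the sum of the entries of the rectangle, and its number of parts is the length of the longest sequence of nonzero cells of the rectangle along which both $a$ and $b$ strictly increase.

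There are $(t+1)^{|G|}$ fillings supported on $G$ with entries at most $t$. For each of them, the shapes of $R_z$ and $R'_z$ have at most $\omega(z)$ parts, each of size at most $t|G|$. Therefore
\[
(t+1)^{|G|}\le(t|G|+1)^{2\sum_z\omega(z)} .
\]
Letting $t\to\infty$ gives the statement.
\end{proof}

\section{Edges with long gaps}\label{sec:long}

In this section we prove Theorem~\ref{thm:long}. Let $C=C(r,k)$ be such that $f_{r,k}(n)\le Cn^{r-1}$ for all $n$; this is all we use from \eqref{eq:old}. Let $T$ be a large integer, and put
\[
L_a=(kT^2)^a\quad(0\le a\le T),\qquad \Lambda=kL_T .
\]
Let $F$ be a $(k+1)$-free $r$-graph on $[n]$ with all gaps greater than $\Lambda$.

\subsection{Directions and levels}

We peel $F$ one coordinate at a time. This is a variant of the deletion procedure used for crossing paths in \cite{FJKMV}, in which we only allow steps of bounded length.

Let $u_1,\dots,u_r$ be the unit vectors of $\Z^r$, with indices taken modulo $r$. For $1\le L\le L_T$, set $F_0(L)=F$ and
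\[
F_t(L)=\{e\in F_{t-1}(L):\ e+su_t\in F_{t-1}(L)\text{ for some }s\in[L]\}.
\]
By induction on $t$, the set $F_t(L)$ grows with $L$.

\begin{lemma}\label{lemma:chain}
If $0\le l\le k$ and $e\in F_{rl}(L)$, then $F$ has an $(l+1)$-crossing contained in $e+[0,lL]^r$. In particular, $F_{rk}(L)=\emptyset$.
\end{lemma}

\begin{proof}
If $l\ge1$, applying the definition $r$ times gives an $e'\in F_{r(l-1)}(L)$ with $e'-e\in[1,L]^r$. Repeating this, we get $l+1$ edges in $e+[0,lL]^r$ that strictly increase in every coordinate. They pairwise interlace because the gaps of $e$ exceed $lL$.
\end{proof}

Thus each $e\in F$ has a first time $t_L(e)\in[rk]$ at which it is not in $F_t(L)$, and $t_L(e)$ is nondecreasing in $L$. As $L$ runs through $L_0,\dots,L_T$ it changes fewer than $rk$ times. Hence there are consecutive scales $L=L_a$ and $M=L_{a+1}$ such that $t_L(e)=t_M(e)$ for all but at most $rk|F|/T$ edges. Call these edges \emph{stable}. Put $D=kL$, so that $M=T^2D$.

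For a stable edge write $t_L(e)=r(l-1)+i$, with $i\in[r]$ and $l\in[k]$. We call $i$ its \emph{direction} and $l$ its \emph{level}.

\begin{lemma}\label{lemma:levels}
Suppose that $w\ge1$ stable edges have direction $i$, agree outside the $i$-th coordinate, and have their $i$-th coordinates in an interval of $M$ integers. Then for one of them, $e$, there is a $w$-crossing of $F$ contained in $e+[0,D-1]^r$.
\end{lemma}

\begin{proof}
If two of these edges had the same time $t$, both would lie in $F_{t-1}(M)$, and the one with the smaller $i$-th coordinate would lie in $F_t(M)$. This is impossible, so their levels are distinct. One of them has level at least $w$, and therefore lies in $F_{r(w-1)}(L)$. Apply Lemma~\ref{lemma:chain}, noting that $(w-1)L<D$.
\end{proof}

\subsection{Concatenating crossings}

Partition $\Z$ into \emph{blocks} of $M$ consecutive integers. The vertices of an edge of $F$ lie in distinct blocks. Call an edge \emph{central} if none of its vertices is among the first $2TD$ or the last $2TD$ elements of its block. Averaging over the $M$ translates of the partition, we may assume that at most $4r|F|/T$ edges are not central.

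Let $e$ be stable and central, with direction $i$. Its \emph{free vertex} is $e_i$. Its \emph{base} is the vector in $\Z^{r-1}$ obtained by deleting $e_i$, and its \emph{anchor} is
\[
(e_1+TD,\ \dots,\ e_{i-1}+TD,\ e_{i+1},\ \dots,\ e_r).
\]
Partition $\Z^{r-1}$ into \emph{progressions} $\{x+tD\one:0\le t<T\}$, where $\one=(1,\dots,1)$. Call a progression \emph{used} if it contains an anchor.

Fix a used progression $P=\{x+tD\one\}$. By centrality, $P$ lies in a product of blocks $B_1\times\dots\times B_{r-1}$ with $B_1<\dots<B_{r-1}$, and so does the base of every edge anchored in $P$. For $0\le t<T$ and a block $B$, let $w(t,B)$ be the number of stable central edges with anchor $x+tD\one$ and free vertex in $B$. The position of $B$ among $B_1,\dots,B_{r-1}$ determines the direction of these edges, and then the anchor determines their base. So Lemma~\ref{lemma:levels} applies to them.

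\begin{lemma}\label{lemma:concat}
If $t_1<\dots<t_q$ and $B^1<\dots<B^q$, then $\sum_a w(t_a,B^a)\le k$.
\end{lemma}

\begin{proof}
For each nonzero term take the crossing given by Lemma~\ref{lemma:levels}. By centrality, its edges meet the same blocks as the edge that produced it. It suffices to show that $e\prec e'$ whenever $e$ comes from a term $(t,B)$ and $e'$ from a term $(t',B')$ with $t<t'$ and $B<B'$.

Let $i\le i'$ be the directions of the two terms. The second anchor exceeds the first, in every coordinate, by at least $D$ and at most $(T-1)D$. Hence the $j$-th coordinate of the second base is larger than that of the first by at least $D$ if $j<i$ or $j\ge i'$, and is smaller by at least $D$ if $i\le j<i'$. Passing to $e$ and $e'$ adds between $0$ and $D-1$ to each coordinate, so it preserves these comparisons.

Reading from left to right, we therefore see:
\begin{itemize}
\item a vertex of $e$ and then one of $e'$ in each of $B_1,\dots,B_{i-1}$;
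\item a vertex of $e$ in $B$;
\item a vertex of $e'$ and then one of $e$ in each of $B_i,\dots,B_{i'-1}$;
\item a vertex of $e'$ in $B'$;
\item a vertex of $e$ and then one of $e'$ in each of $B_{i'},\dots,B_{r-1}$.
\end{itemize}
This says that $e\prec e'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For a used progression $P$, let $\beta(P)$ be the number of blocks $B$ for which some $w(t,B)$ is nonzero. The $T\times\beta(P)$ matrix $w$ has fewer than $T+\beta(P)$ diagonals, and each has sum at most $k$ by Lemma~\ref{lemma:concat}. So the number of stable central edges is at most $k\sum_P(T+\beta(P))$.

Used progressions are disjoint and consist of increasing vectors with entries in $[1-M,n+M]$. Hence $\sum_PT\le\binom{n+2M}{r-1}$.

To bound $\sum_P\beta(P)$, contract each block to a point, as in \cite{MT}. The image of $F$ is an $r$-graph on at most $n/M+2$ vertices. It is $(k+1)$-free, since a crossing in it lifts to a crossing in $F$. A pair $(P,B)$ counted by the sum is determined by an edge of this image, a direction, and a progression inside the product of the other $r-1$ blocks. Therefore
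\[
\sum_P\beta(P)\le C\Bigl(\frac nM+2\Bigr)^{r-1}\cdot r\cdot\frac{M^{r-1}}T=\frac{rC}T(n+2M)^{r-1}.
\]
Adding the edges that are not stable or not central, we get
\[
|F|\le k\binom{n+2M}{r-1}+\frac{(2k+4)rC}{T}(n+2M)^{r-1}.
\]
Since $M\le L_T$, the theorem follows by choosing first $T$ and then $n$ large enough.
\end{proof}

\section{Edges with a short gap}\label{sec:short}

Throughout this section $m=r-1$.

\subsection{Local crossings}

A \emph{site} is a sequence $B_1<\dots<B_m$ of disjoint intervals, each of $\Delta$ integers. An edge \emph{of type $i$} on this site has two vertices in $B_i$ and one in every other $B_j$. The two vertices $x<y$ in $B_i$ form its \emph{chord}, whose \emph{length} is $y-x$.

Let $e^0,\dots,e^k$ be edges on a site, with nondecreasing types. We say that they are \emph{ordered at $j$} if their vertices in $B_j$ are distinct and appear as follows:
\begin{enumerate}
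\item first, the left ends of the chords of type $j$;
\item then, the vertices of the edges of type greater than $j$;
\item then, the vertices of the edges of type less than $j$;
\item last, the right ends of the chords of type $j$;
\end{enumerate}
and inside each of the four groups the vertices appear by increasing superscript.

Groups (1) and (2) list the vertices $e^a_j$ of the edges of type at least $j$. Groups (3) and (4) list the vertices $e^a_{j+1}$ of the edges of type at most $j$. So if the edges are ordered at every $j$, their vertices appear in the order $e^0_1,\dots,e^k_1,e^0_2,\dots,e^k_r$, and they form a $(k+1)$-crossing. We ask for less.

\begin{definition}
Edges $e^0,\dots,e^k$ on a site, with nondecreasing types, form a \emph{local $(k+1)$-crossing} if they are ordered at every $j$ that is the type of one of them.
\end{definition}

The next proposition is the main step of the paper.

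\begin{proposition}\label{prop:site}
Let $E$ be a set of edges on a site, all with chords of length greater than $k$, containing no local $(k+1)$-crossing. Then, for every integer $h\ge0$,
\[
|E|\le\Bigl(mh+12k+\frac{8k^2}{h+1}\Bigr)\Delta^m .
\]
\end{proposition}

We use the following form of Shearer's inequality \cite{CGFS}.

\begin{lemma}\label{lemma:shearer}
Let $A$ be a subset of density $\rho>0$ in a finite product $\prod_jB_j$. Let $J$ contain each index independently with probability $p$. Then the expected density of the projection of $A$ to $\prod_{j\in J}B_j$ is at least $\rho^p$.
\end{lemma}

\begin{proof}
Let $X$ be uniform in $A$, and let $\rho_J$ be the density of the projection. Writing $H$ for entropy,
\[
\log\rho_J\ \ge\ H(X_J)-\sum_{j\in J}\log|B_j|\ \ge\ \sum_{j\in J}\bigl(H(X_j\mid X_{<j})-\log|B_j|\bigr).
\]
By the chain rule, the last expression has expectation $p\log\rho$. Now apply Jensen's inequality.
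\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:site}]
The \emph{link} of a chord $c$ in $B_i$ is the set $A_c\subset\prod_{j\ne i}B_j$ of ways to complete $c$ to an edge of $E$. Let $\rho(c)$ be its density, so that
\begin{equation}\label{eq:links}
|E|=\Delta^{m-1}\sum_c\rho(c).
\end{equation}
Put
\[
K=k+h,\qquad \eta=1-\frac k{K+1}=\frac{h+1}{k+h+1}.
\]
The chords of lengths $k+1,\dots,K$ contribute at most $mh\Delta$ to the sum in \eqref{eq:links}.

Fix $\rho\in(0,1)$, and let $G_i$ be the set of chords $c$ in $B_i$ of length greater than $K$ with $\rho(c)\ge\rho$. Say that a chord $(x,y)$ \emph{spans} $z$ if $z\in[x+1,y-K]$, that is, if the \emph{window} $[z,z+K-1]$ lies strictly between $x$ and $y$. For each $z\in B_i$ fix a longest sequence $C_i(z)$ of chords of $G_i$ that span $z$ and whose left and right ends both strictly increase. It may be empty. Lemma~\ref{lemma:local}, applied to the intervals $[x+1,y-K]$, gives
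\begin{equation}\label{eq:Gi}
|G_i|\le2\sum_{z\in B_i}|C_i(z)|.
\end{equation}

\smallskip\noindent\emph{A random list of chords.}
Let
\[
p=\min\Bigl\{1,\ \frac{\eta}{2\ln(1/\rho)}\Bigr\},
\]
so that $\rho^p\ge1-\eta/2$. Choose $J\subset[m]$ by taking each index with probability $p$, and choose $z_j\in B_j$ uniformly for each $j$, all independently. Concatenate the sequences $C_i(z_i)$, $i\in J$, by increasing $i$. Let $N$ be the length of the resulting list. By \eqref{eq:Gi},
\begin{equation}\label{eq:EN}
\sum_i|G_i|\le\frac{2\Delta}p\,\E N .
\end{equation}

For a chord $c$ of type $i$ in the list and $j\in J\setminus\{i\}$, define $d(c,j)$ as follows. If $j<i$, it is the number of chords of type greater than $j$ that precede $c$ in the list. If $j>i$, it is the number of chords of type less than $j$ that follow $c$. The \emph{slot} of $c$ at $j$ is the element of $B_j$ congruent modulo $\Delta$ to
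\[
\begin{cases}
z_j+d(c,j)&\text{if }j<i,\\
z_j+K-1-d(c,j)&\text{if }j>i.
\end{cases}
\]
Call $c$ \emph{good} if some edge of $E$ has chord $c$ and contains all the slots of $c$. Let $N'$ be the number of good chords.

\smallskip\noindent\emph{Most chords are good.}
Fix $i$, and condition on $J\ni i$ and on $z_i$. This determines $C_i(z_i)$; let $c$ be one of its chords. The number $d(c,j)$ now depends only on the $z_{j'}$ with $j'$ strictly between $i$ and $j$. Reveal the $z_j$ by increasing $|j-i|$. When $z_j$ is revealed, $d(c,j)$ is already known. Hence the slots of $c$ are independent and uniform in their intervals.

So the conditional probability that $c$ is good is the density of the projection of $A_c$ to the coordinates in $J\setminus\{i\}$. The set $J\setminus\{i\}$ is independent of $z_i$ and of the event $i\in J$. Averaging over it with Lemma~\ref{lemma:shearer}, we obtain
\begin{equation}\label{eq:lower}
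\E N'\ge\rho^p\,\E N\ge(1-\eta/2)\,\E N .
\end{equation}

\smallskip\noindent\emph{Not too many chords are good.}
We claim that a run of at most $K+1$ consecutive chords of the list contains at most $k$ good ones. Suppose that it contains $k+1$. Extend each of them to an edge of $E$ through its slots, and number these edges in the order of the list. Let $j$ be the type of one of them.

Let $n_+$ and $n_-$ be the numbers of chords in the run of type greater and less than $j$, respectively. Then $n_++n_-\le K$. Since the run is consecutive and contains a chord of type $j$, the slots at $j$ of the former are, in the order of the list,
\[
z_j,\ z_j+1,\ \dots,\ z_j+n_+-1,
\]
and those of the latter are
\[
z_j+K-n_-,\ \dots,\ z_j+K-1 .
\]
These numbers lie in the window of $z_j$, which is strictly inside every chord of $C_j(z_j)$. In particular they lie in $B_j$, and no reduction modulo $\Delta$ takes place. Thus our $k+1$ edges are ordered at $j$. They form a local $(k+1)$-crossing, and this contradiction proves the claim.

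Write $N=q(K+1)+s$ with $0\le s\le K$. By the claim,
\begin{equation}\label{eq:upper}
N'\le qk+\min\{s,k\}\le qk+(1-\eta)s+\eta k=(1-\eta)N+\eta k .
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Inequalities \eqref{eq:lower} and \eqref{eq:upper} give $\E N\le2k$. By \eqref{eq:EN}, the number of chords of length greater than $K$ with $\rho(c)\ge\rho$ is at most
\[
\frac{4k\Delta}p\le4k\Delta\Bigl(1+\frac2\eta\ln\frac1\rho\Bigr).
\]
Integrating over $\rho\in(0,1)$, these chords contribute at most
\[
4k\Delta\Bigl(1+\frac2\eta\Bigr)=\Bigl(12k+\frac{8k^2}{h+1}\Bigr)\Delta
\]
to the sum in \eqref{eq:links}.
\end{proof}

\subsection{From local crossings to crossings}

It remains to order the vertices at the positions that a local crossing leaves uncontrolled. We do this with a finite version of Poincar\'e recurrence.

Let $F$ be as in Theorem~\ref{thm:short}. Let $\Delta$ and $R$ be large integers, and put
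\[
T_l=\Delta(R+1)^l\quad(0\le l\le k+1),\qquad \Gamma=4T_{k+1}.
\]
Note that $T_{l+1}\ge RT_l+\Delta$. Partition $\Z$ into blocks of $\Delta$ consecutive integers.

Call $e\in F$ \emph{regular} if the two vertices that form its smallest gap lie in one block and all its other gaps exceed $\Gamma$. The $m$ blocks met by a regular edge form a site, on which it has a type. Only $O(n^{r-2})$ edges have two gaps of size at most $\max\{\Lambda,\Gamma\}$. At most $\Lambda^2(n/\Delta+1)$ pairs of vertices at distance at most $\Lambda$ are separated by the boundary of a block. So the number of edges of $F$ that are not regular is at most
\begin{equation}\label{eq:irregular}
\frac{r\Lambda^2}\Delta\,n^{r-1}+O(n^{r-2}).
\end{equation}
Here the implied constant depends on all parameters except $n$.

For $i\in J\subset[m]$ and $0\le l\le k$, let $v_{i,J,l}\in\Z^r$ be the vector that, added to an edge of type $i$, moves its vertices in the $j$-th block of its site by
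\[
\begin{cases}
0&\text{if }j\in J,\\
T_l&\text{if }j\notin J\text{ and }j>i,\\
-T_{k-l}&\text{if }j\notin J\text{ and }j<i.
\end{cases}
\]
A regular edge $e$ of type $i$ is \emph{recurrent} if for every $J\ni i$ and every $l$ there is an $s\in[R]$ with $e+s\,v_{i,J,l}\in F$.

\begin{lemma}\label{lemma:recurrent}
At most $r\Lambda2^r(k+1)(n+2\Gamma)^{r-1}/R$ regular edges are not recurrent.
\end{lemma}

\begin{proof}
Fix $i$, $J$, $l$ and a length $g\le\Lambda$, and write $v=v_{i,J,l}$. Let $X$ be the set of regular edges of type $i$ with a chord of length $g$ for which no $s$ works. Since $X\subset F$, the translates $X,X+v,\dots,X+Rv$ are pairwise disjoint. They consist of vectors $x\in[1-\Gamma,n+\Gamma]^r$ with $x_{i+1}-x_i=g$. Hence $|X|\le(n+2\Gamma)^{r-1}/R$. Sum over the choices of $i$, $J$, $l$ and $g$.
\end{proof}

\begin{lemma}\label{lemma:global}
The recurrent edges on any one site contain no local $(k+1)$-crossing.
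\end{lemma}

\begin{proof}
Suppose that $e^0,\dots,e^k$ form one, with types $i_0\le\dots\le i_k$. Let $J$ be the set of these types. Replace each $e^l$ with an edge $e^l+s_l\,v_{i_l,J,l}$ of $F$, where $s_l\in[R]$.

Every vertex moves by less than $T_{k+1}$, while consecutive blocks of the site are at distance more than $\Gamma-2\Delta\ge2T_{k+1}$. So vertices coming from different blocks keep their relative order. We check that, for each $j$, the vertices coming from $B_j$ end up as in the definition of being ordered at $j$.

For $j\in J$ they have not moved, and there is nothing to prove. Let $j\notin J$. Then each edge has one vertex in $B_j$, and any two of these vertices differ by less than $\Delta$. If $i_l<j$, the vertex of $e^l$ moves right by an amount in $[T_l,RT_l]$. If $i_l>j$, it moves left by an amount in $[T_{k-l},RT_{k-l}]$. Since $T_0=\Delta$, all vertices of the second kind end up before those of the first. Since $T_{l+1}\ge RT_l+\Delta$, the vertices of each kind end up in the order of their superscripts.

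So the new edges form a $(k+1)$-crossing in $F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $\tau=12k+\min\{8k^2,6k\sqrt r\}$. For $h=0$, the coefficient in Proposition~\ref{prop:site} is $12k+8k^2$. For $h=\lfloor k\sqrt{8/m}\rfloor$, it is at most
\[
12k+2k\sqrt{8m}\le12k+6k\sqrt r .
\]
By Lemma~\ref{lemma:global}, each site therefore carries at most $\tau\Delta^m$ recurrent edges. At most $(n/\Delta+2)^m/m!$ sites occur, so there are at most $(\tau+o(1))\binom n{r-1}$ recurrent edges.

The other edges of $F$ are bounded by \eqref{eq:irregular} and Lemma~\ref{lemma:recurrent}. There are at most $\frac\eps2\binom n{r-1}$ of them if we choose first $\Delta$ and $R$, and then $n$, large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\eps>0$, take $\Lambda>k$ as in Theorem~\ref{thm:long}. Split a $(k+1)$-free $r$-graph into three parts, according to whether the smallest gap of an edge is at most $k$, lies in $[k+1,\Lambda]$, or exceeds $\Lambda$.

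An edge in the first part is determined by an index $i$ with $e_{i+1}-e_i\le k$, the value of this gap, and the set $e\setminus\{e_{i+1}\}$. So that part has at most $(r-1)k\binom n{r-1}$ edges. Theorems~\ref{thm:short} and~\ref{thm:long} bound the other two. For large $n$ the total is at most
\[
\bigl((r-1)k+\tau+k+2\eps\bigr)\binom n{r-1},
\]
with $\tau$ as above, and $\eps$ is arbitrary.
\end{proof}

\section{Exact results for other patterns}\label{sec:exact}

For the alternating pattern, the proof in \cite{AJKS} partitions the set of all edges into cliques. We partition it instead into two-dimensional pieces, each of them a Ferrers diagram.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $U$ be the set of edges $e$ for which the $r$ intervals with endpoints $e_i$ and $e_i+k\sigma_i$ are contained in $[n]$ and pairwise disjoint. Choosing such an edge amounts to placing $r$ disjoint intervals of $k+1$ integers in $[n]$, so $|U|=\binom{n-rk}r$. The edge $e^0$ of any $\sigma$-clique $e^0,\dots,e^k$ lies in $U$. Hence the complement of $U$ has no such clique, which gives the lower bound, as in \cite{AJKS}.

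For the upper bound, let $F$ have no $\sigma$-clique of $k+1$ edges. Call $i\in[r-1]$ a \emph{repeat} if $\sigma_i=\sigma_{i+1}$, and call this common value its sign. If there are no repeats, $\sigma$ is the alternating pattern and the result is in \cite{AJKS}. So we assume that there is one.

Consecutive repeats $i<i'$ have opposite signs, since otherwise $\sigma_i+\dots+\sigma_{i'+1}=\pm3$. Cut $[r]$ between $i$ and $i+1$ at every repeat $i$, and distribute the pieces alternately between two sets $I$ and $I'$. We can name these so that $i\in I$ at every positive repeat and $i\in I'$ at every negative one. With $u_1,\dots,u_r$ the unit vectors, put
\[
u=\sum_{i\in I}\sigma_iu_i,\qquad v=\sum_{i\in I'}\sigma_iu_i .
\]

Fix a coset of $\Z u+\Z v$ in $\Z^r$, and write its points as $e(a,b)=x+au+bv$. Let $S$ be the set of $(a,b)$ for which $e(a,b)$ is an edge, that is, an increasing vector in $[n]^r$. Each condition $1\le e_i\le n$ involves only one of $a$ and $b$. So does the condition $e_i<e_{i+1}$ when $i$ is not a repeat. At a repeat of either sign, $e_{i+1}-e_i$ equals $b-a$ plus a constant. Hence $S$ has the form \eqref{eq:diagram}.

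We claim that a $(k+1)$-crossing $(a_0,b_0),\dots,(a_k,b_k)$ in $S$ gives a $\sigma$-clique $e^l=e(a_l,b_l)$. Each sequence $\sigma_ie^0_i,\dots,\sigma_ie^k_i$ is strictly increasing, so we only need that $e^l_i<e^{l'}_{i+1}$ for all $l,l'$. If $i$ is not a repeat, the coordinates $i$ and $i+1$ move in opposite directions. Then the largest $e^l_i$ and the smallest $e^{l'}_{i+1}$ belong to the same edge, and the inequality holds. If $i$ is a repeat, then $e^l_i$ and $e^{l'}_{i+1}$ are consecutive coordinates of $e(a_l,b_{l'})$ or of $e(a_{l'},b_l)$. Both of these are edges, because $(a_k,b_0)\in S$ implies $[a_0,a_k]\times[b_0,b_k]\subset S$. This proves the claim.

By Theorem~\ref{thm:jonsson}, the number of edges of the coset that are not in $F$ is at least the number of squares of $S$. If $e(a,b)\in U$, then $[a,a+k]\times[b,b+k]$ is a square of $S$, since on it each coordinate stays in its own interval. So $S$ has at least as many squares as the coset has elements of $U$. Summing over all cosets, $F$ omits at least $|U|$ edges.
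\end{proof}

\end{document}
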